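# Learning with Convex Lipschitz Losses as a Sequence of Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

With the square loss, learning in a reproducing kernel Hilbert space is a single linear inverse problem. With the hinge loss the problem is nonlinear, and we ask how many linear problems are needed to solve it. A linear problem here is a weighted least squares problem, regularized by Tikhonov's method with a parameter chosen a posteriori. For a kernel bounded by $\kappa^2$ and a convex $L$-Lipschitz loss, we show that $O((L\kappa R/\epsilon)^{2/5})$ such problems suffice to come within $\epsilon$ of the least risk on the ball of radius $R$, whatever the dimension and the number of examples. Ball acceleration, the best earlier method known to us, gives the exponent $2/3$. For the hinge loss and a nonatomic distribution, we prove that $2/5$ is optimal among deterministic schemes that access the kernel only through linear problems and output a linear combination of their solutions. As a consequence of the upper bound, $\lceil\ell^{1/5}\rceil$ linear problems give the standard risk bound of the support vector machine on $\ell$ examples.

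**Keywords:** Statistical Learning, Inverse Problems, Hinge Loss, Reweighted Least Squares, Oracle Complexity.

## 1. Introduction

De Vito et al. (2005) showed that minimizing the square-loss risk over a reproducing kernel Hilbert space is a linear inverse problem, and that regularized least squares is the Tikhonov method applied to its discretization. Their first open problem concerns other losses, notably the hinge loss, for which the inverse problem is nonlinear. Regularization theory usually treats a nonlinear problem by solving a sequence of linear ones (Engl et al., 1996, Hanke, 1997). So do Newton's method, reweighted least squares, the alternating direction method and interior point methods. The length of the shortest such sequence measures how far a learning problem is from being linear.

In this paper we determine this length in the worst case. For a bounded kernel and a convex Lipschitz loss, we construct a scheme whose excess risk after $k$ linear problems, relative to a ball of the hypothesis space, is $O(k^{-5/2})$. For the Tikhonov functional with parameter $\lambda$, the error is $O(\lambda^{-1}k^{-5})$. We prove matching lower bounds for the hinge loss, on a nonatomic distribution, in the black-box model of Section 3. We also deduce that, in exact real arithmetic and with polynomially many processors, halfspaces with margin $\tau$ can be learned to fixed accuracy in parallel time $\tau^{-2/5}$, up to logarithms.

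The closest earlier work is the ball acceleration of Carmon et al. (2020). Applied to a smoothed loss, it reaches accuracy $\epsilon$ with about $\epsilon^{-2/3}$ linear systems. This improved on the exponent $1$ of Nesterov (2005) and the exponent $4/5$ of Bullins and Peng (2019). Carmon et al. also show that $2/3$ is optimal for their local oracle. Our linear problems are not local models of the objective, since their weights and data record the history of each example.

Several ingredients of the construction are known:

- The basic iteration is a relaxed Douglas–Rachford splitting (Eckstein and Bertsekas, 1992), whose usual rate is $1/k$ (He and Yuan, 2012).
- Splitting has been combined with barriers by Lin et al. (2021), and with rescaling along the central path by Xiong and Freund (2024).
- The use of long proximal steps as a measure of progress is familiar from Monteiro and Svaiter (2013).
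- Setting aside examples far from the margin is the shrinking heuristic of Joachims (1999).
- The lower bound uses a chain and a resisting oracle, in the manner of Nemirovski and Yudin (1983).

The main new step is a scalar inequality, Lemma 7, which lets the length of one step replace the range of the solution in the error bound.

Sections 2 and 3 describe the learning problem and the linear problems. Section 4 presents the scheme. Section 5 states and discusses the results, and Section 6 lists open questions. The proofs are in Appendix A.

## 2. Learning from Examples with a Lipschitz Loss

Let $X$ and $Y$ be measurable spaces and $\rho$ a probability measure on $X\times Y$. The hypothesis space $\mathcal H$ is a separable reproducing kernel Hilbert space on $X$, with norm $\|\cdot\|$ and a measurable kernel satisfying $K(x,x)\le\kappa^2$. With $K_x=K(\cdot,x)$, we have

$$f(x)=\langle f,K_x\rangle,\qquad |f(x)|\le\kappa\|f\|.$$

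The loss $V(t,y)\ge0$ is measurable, convex and $L$-Lipschitz in $t$, and $V(0,y)$ is integrable. These assumptions hold throughout the paper. They cover the hinge loss $V(t,y)=(1-yt)_+$ with $y=\pm1$, as well as the logistic, absolute, quantile and Huber losses. For $\lambda\ge0$, the risk and the Tikhonov functional are

$$I[f]=\int V(f(x),y)\,d\rho,\qquad J[f]=I[f]+\lambda\|f\|^2 .$$

If $\lambda>0$, then $J$ has a unique minimizer $f^\lambda$, and

$$\lambda\|f-f^\lambda\|^2\le J[f]-J[f^\lambda]. \tag{1}$$

The measure $\rho$ is arbitrary. In particular it may be the empirical measure of a training set $\mathbf z=((x_1,y_1),\dots,(x_\ell,y_\ell))$, in which case we write $J_{\mathbf z}$. For the hinge loss, the minimizer of $J_{\mathbf z}$ is the support vector machine.

## 3. Linear Inverse Problems and Schemes

Let $A:\mathcal H\to L^2(\rho)$ be given by $(Af)(x,y)=f(x)$, so that $A^*v=\int vK_x\,d\rho$. A *linear problem* is a pair $(w,v)$ of bounded measurable functions on $X\times Y$ with $w\ge0$. Its regularized solutions are

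$$g^\zeta=(A^*wA+\zeta)^{-1}A^*v=\operatorname*{argmin}_{g\in\mathcal H}\Big\{\int (wg^2-2vg)\,d\rho+\zeta\|g\|^2\Big\},\qquad \zeta>0. \tag{2}$$

When $w$ is bounded away from zero, this is Tikhonov regularization of the equation $Ag=v/w$ in $L^2(w\rho)$. For bounded labels, $w=1$ and $v=y$ give regularized least squares. The choice $w=0$ computes a gradient. On a training set, each value of $\zeta$ requires one linear system.

**Definition 1** *A scheme is a deterministic procedure that knows $\rho$, $V$ and $\kappa$, but not the kernel. In each round it submits finitely many linear problems, depending in any way on the earlier answers. For each problem it receives the functions $g^\zeta$, $\zeta>0$. Its output $\hat f$ is a linear combination of the functions received.*

Since $\zeta g^\zeta=A^*(v-wg^\zeta)$, every linear combination of answers has the form $A^*v'$ with $v'$ bounded and known. Such a combination can therefore be added to the right-hand side of a later problem. Its norm and its value of $J$ are also known, because $\langle A^*v',f\rangle=\int v'f\,d\rho$.

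The lower bound will hold for all schemes. The scheme that attains it submits one problem per round and inspects only a few values of $\zeta$.

## 4. Learning as a Sequence of Linear Inverse Problems

Dividing $V$ and $\lambda$ by $L$, we assume in this section that $L=1$.

We first write the loss as a mixture of absolute values. This representation is classical, and Wang et al. (2020) use a similar passage from the hinge loss to general losses. Let $\pi(db|y)$ be one half of the second distributional derivative of $V(\cdot,y)$. Let $\beta(y)$ be the mean of the slopes of $V(\cdot,y)$ at $\pm\infty$. Then $\pi(\mathbb R|y)\le1$, $|\beta(y)|\le1$, and differentiation shows that

$$V(t,y)=V(0,y)+\beta(y)t+\int(|t-b|-|b|)\,\pi(db|y).$$

Let $\pi$ also denote the measure $\pi(db|y)\,d\rho(x,y)$ on triples $(x,y,b)$, which we call *points*. Its mass is at most one, and

$$J[f]=\int(|f(x)-b|-|b|)\,d\pi+\Omega(f),\qquad \Omega(f)=I[0]+\langle A^*\beta,f\rangle+\lambda\|f\|^2. \tag{3}$$

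For the hinge loss there is one point for each example, with $b=y$.

Fix a radius $R>0$ and a starting function $h$, which is zero or a linear combination of earlier answers. The scheme works in stages. It maintains a function $\bar f\in\mathcal H$ and a positive function $c$ of the point, with $c\ge|\bar f(x)-b|$. A stage of length $N\ge2^{10}$ uses the parameters

$$r=\frac{7R}{\sqrt N},\qquad T=\kappa r,\qquad \mu=\frac{2^{20}T}{N^2},\qquad m=\frac N{100},\qquad \gamma=\frac{2N\mu}{R^2}. \tag{4}$$

Note that $\mu\le T$. Define

$$\psi(s)=\frac{s}{|s|+\mu},\qquad \omega=\frac1{mc},\qquad u_0=\frac{\bar f(x)-b}{c},\qquad f_0=h,$$

and write $t_n=f_n(x)-b$. For $n=1,\dots,N$, the stage does the following.

1. Call a point *active* if $|t_{n-1}|\le2T$. At an active point, let $s_n$ be the unique solution of $\psi(s_n)+\omega s_n=u_{n-1}$, and set
$$\alpha_n=\psi(s_n),\qquad \sigma_n(t)=\alpha_n+\omega(t-s_n).$$
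At an inactive point, set $\alpha_n=\psi(t_{n-1})$ and $\sigma_n(t)=\alpha_n$.

2. Let $f_n$ solve
$$\int\sigma_n(f_n(x)-b)K_x\,d\pi+\nabla\Omega(f_n)+\gamma_n(f_n-f_{n-1})=0, \tag{5}$$
where $\gamma_n=2^j\gamma$ and $j\ge0$ is the least integer for which $\|f_n-f_{n-1}\|\le r$. Set $\theta_n=\gamma/\gamma_n$.

3. At inactive points set $s_n=t_n$. At all points set
$$u_n=u_{n-1}+\theta_n\omega(t_n-s_n).$$

With $\Theta=\sum_n\theta_n$, the stage ends by replacing $\bar f$ and $c$ with

$$\bar f^+=\frac{m\bar f+\sum_n\theta_nf_n}{m+\Theta},\qquad c^+=\frac{mc|u_N|+\sum_n\theta_n(|s_n|+\mu)}{m+\Theta}. \tag{6}$$

Equation (5) is one linear problem. Indeed, $f_n-f_{n-1}$ is the solution (2) for $\zeta=2\lambda+\gamma_n$ and

$$w=\int\omega\mathbf 1_{\rm active}\,\pi(db|y),\qquad A^*v=-\int\sigma_n(t_{n-1})K_x\,d\pi-\nabla\Omega(f_{n-1}). \tag{7}$$

The scheme $\mathcal S(h,R,k)$ starts from $\bar f=h$ and $c=|h(x)-b|+\kappa R$. It runs stages of length $N=2^{10},2^{11},\dots$ as long as $2N\le k$, and stops early if a stage ends with $\Theta<N/2$. Among $h$ and the functions $\bar f^+$ it has computed, it returns one with the least value of $J$. It solves at most $k$ linear problems.

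## 5. Optimal Rates and Consistency

We first bound the error of the scheme for a fixed measure, and then show that the bound cannot be improved. Random sampling enters only in Section 5.3. The letter $C$ denotes absolute constants, which we have not tried to optimize.

### 5.1 Bounding the Error of the Scheme

**Theorem 2** *For every $\lambda\ge0$, $R>0$ and $k\ge1$, the output of $\mathcal S(0,R,k)$ satisfies*

$$J[\hat f]-\min_{\|f\|\le R}J[f]\le C\,\frac{L\kappa R}{k^{5/2}} .$$

*The scheme solves at most $k$ linear problems and inspects $O(\log\log k)$ values of $\zeta$ for each.*

The proof is in Appendix A. The case $\lambda=0$ bounds the excess risk. The output need not lie in the ball, and the lower bound below allows the same freedom.

The exponent has two sources. Let $f^*$ be the comparison function. The smoothing $\psi$ keeps $\int|f^*(x)-b|/c\,d\pi$ bounded from one stage to the next, so the weights remain adapted to $f^*$ although $f^*$ is unknown. With such weights, a stage has error of order $T/N^2$. The scale is $T$, rather than $\kappa R$, because points farther than $2T$ from their kink have weight zero. Dropping these points is safe as long as a step changes the predictions by at most $T$. The squared lengths of the steps sum to $O(R^2)$, so $T$ can be of order $\kappa R/\sqrt N$.

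Restarting the scheme gives a bound on the reconstruction error as well.

**Corollary 3** *For every $\lambda>0$ and $k\ge1$ there is a scheme that solves at most $k$ linear problems, inspects $O(\log\log k)$ values of $\zeta$ for each, and returns $\hat f$ with*

$$J[\hat f]-J[f^\lambda]\le C\,\frac{L^2\kappa^2}{\lambda k^5},\qquad \|\hat f-f^\lambda\|\le C\,\frac{L\kappa}{\lambda k^{5/2}} .$$

### 5.2 A Matching Lower Bound for the Hinge Loss

**Theorem 4** *Let $V$ be the hinge loss. Under $\rho$, let $x$ be uniform on $[0,1]$, with $y=-1$ for $x\le1/5$ and $y=1$ otherwise. There is an absolute constant $c_0>0$ with the following property. For every scheme with $k\ge1$ rounds, there is a measurable kernel of rank $2k+1$, with $K(x,x)\le1$, for which the output satisfies*

$$I[\hat f]-\min_{\|f\|\le R}I[f]\ge c_0\min\Big\{1,\frac{R}{k^{5/2}}\Big\}\qquad\text{for all }R\ge2,$$

$$J[\hat f]-J[f^\lambda]\ge c_0\min\Big\{1,\frac1{\lambda k^5}\Big\}\qquad\text{for all }0<\lambda\le\tfrac1{20}.$$

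Some restriction on $R$ is needed, since the hinge risk is affine on the unit ball. The theorem counts rounds, so solving many linear problems in parallel does not improve the rate. Randomization with finitely many possible outcomes does not improve it either, because all the possible runs can be merged into one deterministic scheme.

A nonatomic distribution is needed only to handle arbitrary functions $w$ and $v$. Usual algorithms, and the scheme of Section 4, let $w$ and $v$ depend on an example only through its label and its earlier fitted values. For such schemes the proof gives a fixed training set of $O(k^3)$ points in $\mathbb R^{2k+1}$, with the linear kernel.

### 5.3 Consistency and the Number of Linear Problems

Now let $\mathbf z$ be drawn i.i.d. from $\rho$. Let $\hat f_{\mathbf z}^\lambda$ be the output of the scheme of Corollary 3, applied to the empirical measure with $k=\lceil\ell^{1/5}\rceil$.

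**Theorem 5** *For $\lambda>0$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$I[\hat f^\lambda_{\mathbf z}]\le\min_{f\in\mathcal H}\big\{I[f]+\lambda\|f\|^2\big\}+C\,\frac{L^2\kappa^2\log(2/\eta)}{\lambda\ell}.$$

*In particular, if $\lambda=\lambda(\ell)\to0$ and $\lambda\ell\to\infty$, then $I[\hat f_{\mathbf z}^\lambda]\to\inf_{f\in\mathcal H}I[f]$ in probability.*

Up to the constant, this is the bound known for the exact minimizer of $J_{\mathbf z}$ (Sridharan et al., 2008). The number of linear problems does not depend on $\lambda$, the kernel or the loss. Linear systems can be solved in polylogarithmic parallel time, so the theorem also has a consequence outside the black-box model.

**Corollary 6** *Let $x$ lie in the unit ball of $\mathbb R^d$ and $y=\pm1$. Suppose that $y\langle a,x\rangle\ge\tau>0$ almost surely for some unit vector $a$. Given $\tau$, $0<\epsilon<1$ and $O((\tau\epsilon)^{-2})$ examples, one can find a halfspace with error at most $\epsilon$, with probability at least $0.99$, in parallel time*

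$$(\tau\epsilon)^{-2/5}\,\operatorname{polylog}\frac{2d}{\tau\epsilon}.$$

*The number of processors is polynomial in $d/(\tau\epsilon)$. Real arithmetic, square roots and comparisons have unit cost.*

Table 1 compares our bounds with earlier ones that are independent of the dimension and of the size of the data.

| Method | Problems needed for excess risk $\epsilon$ | Problems needed for error $L^2\kappa^2/(\lambda\ell)$ in $J_{\mathbf z}$ |
|---|---|---|
| Accelerated gradient (Nesterov, 2005) | $L\kappa R/\epsilon$ | $\ell^{1/2}$ |
| Ball acceleration (Carmon et al., 2020) | $(L\kappa R/\epsilon)^{2/3}$ | $\ell^{1/3}$ |
| Section 4 | $(L\kappa R/\epsilon)^{2/5}$ | $\ell^{1/5}$ |

*Table 1: Upper bounds, without constants and logarithms. The first two rows are what the cited methods give after smoothing the loss and, in the last column, restarting.*

Interior point methods (Lee and Sidford, 2014) and reweighting methods for $\ell_1$ regression (Ene and Vladu, 2019) have iteration counts that grow with the dimension or with the number of examples. They can be preferable at high accuracy.

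For parallel learning with margin $\tau$ and fixed accuracy, Long and Servedio (2013) obtain time of order $1/\tau$, and ball acceleration gives $\tau^{-2/3}$, up to logarithms. See Karmarkar et al. (2026) for recent work on fast parallel classification. Corollary 6 lowers the exponent to $2/5$. It does not optimize the total work, and its output need not separate every training example.

## 6. Conclusions

Learning with a bounded kernel and a convex Lipschitz loss reduces to $O((L\kappa R/\epsilon)^{2/5})$ linear inverse problems. For the hinge loss, no scheme in the sense of Definition 1 has a better exponent. This is a quantitative answer, for Lipschitz losses, to the question of De Vito et al. (2005) about losses other than the square.

Several questions remain. Theorem 4 concerns optimization, and does not show that $\ell^{1/5}$ problems are necessary for the statistical bound of Theorem 5. We have assumed exact solutions of the linear problems, and our constants are too large for practical use. We also do not know the optimal exponent for smoother losses or for multiclass losses.

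## Appendix A. Proofs of the Main Results

We begin with the inequality that governs a single point. It uses no property of the $t_n$ other than a bound on their increments.

**Lemma 7** *Let $0<\mu\le T$, $m,c>0$, $\omega=1/(mc)$ and $|u_0|\le1$. Let $\theta_1,\dots,\theta_N\in(0,1]$, and let $t_0,\dots,t_N$ be real numbers with $|t_n-t_{n-1}|\le T$. Define $s_n,\alpha_n,u_n,\Theta,c^+$ as in Section 4, and write $\sigma_n=\sigma_n(t_n)$. Then*

$$\Big|mcu_0+\sum_n\theta_nt_n\Big|\le(m+\Theta)c^+, \tag{8}$$

$$\sum_n\theta_n\sigma_nt_n\ge(m+\Theta)c^+-mc-3\Theta\mu, \tag{9}$$

$$\Big|\sum_n\theta_n\sigma_n\Big|\le\Theta-\frac{\mu\Theta^2}{4(m+\Theta)c^+}+\frac{51T}{mc}. \tag{10}$$

**Proof** Put $d_n=t_n-s_n$, which is zero at inactive steps. At every step,

$$\sigma_n=\alpha_n+\omega d_n,\qquad u_n-u_{n-1}=\theta_n\omega d_n. \tag{11}$$

Hence $mcu_0+\sum\theta_nt_n=mcu_N+\sum\theta_ns_n$, which gives (8).

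At every step we also have

$$\alpha_ns_n\ge0,\qquad \frac\mu2\le(1-|\alpha_n|)(|s_n|+\mu)\le\frac{3\mu}2. \tag{12}$$

At an active step the middle expression equals $\mu$. At an inactive step $|t_{n-1}|>2T$, so $s_n/t_{n-1}\in[1/2,3/2]$, and (12) follows from $1-|\alpha_n|=\mu/(|t_{n-1}|+\mu)$.

We now prove (9). At an active step $u_{n-1}=\alpha_n+\omega s_n$, and so

$$\sigma_nt_n=\alpha_ns_n+u_{n-1}d_n+\omega d_n^2 .$$

This identity also holds at inactive steps, where $d_n=0$. Since $\theta_n\le1$, (11) gives

$$\theta_n\sigma_nt_n\ge\theta_n\alpha_ns_n+\frac{mc}2(u_n^2-u_{n-1}^2).$$

By (12), $\alpha_ns_n\ge(|s_n|+\mu)-3\mu$. Summing over $n$ and using $(u_N^2-u_0^2)/2\ge|u_N|-1$, we obtain (9).

For (10), put $a=3\omega T$. At an active step $|t_n|\le3T$ and

$$u_n=(1-\theta_n)u_{n-1}+\theta_n(\alpha_n+\omega t_n).$$

At an inactive step $u_n=u_{n-1}$. By induction,

$$|u_n|\le1+a\qquad\text{for all }n. \tag{13}$$

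We claim that

$$u_N-u_0\le\frac12\sum_n\theta_n(1-\alpha_n)+17a. \tag{14}$$

If $a\ge1/8$, this follows from $u_N-u_0\le2+a\le17a$. Suppose that $a<1/8$, and let $\chi(u)=\max\{u,1-2a\}$. By (13), $\chi(u_N)-\chi(u_0)\le3a$. It is therefore enough to prove

$$u_n-u_{n-1}\le\chi(u_n)-\chi(u_{n-1})+\tfrac12\theta_n(1-\alpha_n).$$

This is clear at inactive steps. It is also clear if $u_{n-1}\ge1-2a$, since then $\chi(u_{n-1})=u_{n-1}$ and $\chi(u_n)\ge u_n$. In the remaining case the step is active and $u_{n-1}<1-2a$. Then $\chi(u_n)\ge\chi(u_{n-1})$, and it suffices to show that $\omega d_n\le(1-\alpha_n)/2$.

- If $s_n\ge0$, then $\alpha_n\le u_{n-1}<1-2a$. Hence $\omega d_n\le\omega t_n\le a\le(1-\alpha_n)/2$.
- If $-3T\le s_n<0$, then $\alpha_n<0$ and $\omega d_n\le2a<1/2$.
- If $s_n<-3T$, then $\alpha_n\le-3/4$, because $\mu\le T$. By (13), $\omega|s_n|=|u_{n-1}|-|\alpha_n|\le a+1/4$. Hence $\omega d_n\le2a+1/4<1/2$.

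This proves (14). From (11), (14) and (12),

$$\sum_n\theta_n\sigma_n=\sum_n\theta_n\alpha_n+u_N-u_0\le\Theta-\frac\mu4\sum_n\frac{\theta_n}{|s_n|+\mu}+17a .$$

By the Cauchy–Schwarz inequality and (6), the last sum is at least $\Theta^2/((m+\Theta)c^+)$. This gives the upper bound in (10). Changing the signs of $u_0$ and of all the $t_n$ changes the signs of all the $\sigma_n$ and leaves $c^+$ unchanged, so the lower bound follows as well. ■

By (8), $c^+\ge|\bar f^+(x)-b|$. Thus $|u_0|\le1$ at the start of every stage, and the lemma applies at every point of every stage.

Moreover, $c$ stays bounded away from zero and $c-|b|$ stays bounded. On bounded sets of $b$, this follows from (6), (13) and the bound $\omega|s_n|\le|u_{n-1}|$ at active steps. Points with large $|b|$ are never active, and there $c^+$ is an average of $|\bar f(x)-b|$ and the numbers $|t_n|+\mu$. Hence the submitted functions are bounded and all the integrals below are finite.

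**Proposition 8** *Let $L=1$ and $J[h]\le J[0]$. Suppose that $\|f^*-h\|\le R$ and $J[h]-J[f^*]\le\kappa R$. Then the output of $\mathcal S(h,R,k)$ satisfies*

$$J[\hat f]-J[f^*]\le2^{32}\kappa R\,k^{-5/2}.$$

*Each $\gamma_n$ can be found by inspecting $O(\log\log k)$ values of $\zeta$.*

**Proof** If $k<2^{11}$, the output is $h$ and the bound holds by assumption. Suppose that $k\ge2^{11}$.

By (7) and the spectral theorem, the length of the step defined by (5) is nonincreasing in $\gamma_n$ and tends to zero as $\gamma_n\to\infty$. Doubling $\gamma_n$ divides this length by at most two. Thus $j$ exists, and

$$\theta_n<1\quad\Longrightarrow\quad\|f_n-f_{n-1}\|>r/2. \tag{15}$$

Put $t^*=f^*(x)-b$, and associate with the pair $(\bar f,c)$ the quantities

$$\mathcal E=\int(c-|t^*|)\,d\pi+\Omega(\bar f)-\Omega(f^*),\qquad \mathcal G=\int\frac{|t^*|}{c}\,d\pi .$$

By (3), $J[\bar f]-J[f^*]\le\mathcal E$. Let $\mathcal E^+$ and $\mathcal G^+$ denote the values after a stage.

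*The effect of one stage.* Take the scalar product of (5) with $\theta_n(f_n-f^*)$. Use the convexity of $\Omega$, the equality $\theta_n\gamma_n=\gamma$, and the identity

$$2\langle f_n-f_{n-1},f_n-f^*\rangle=\|f_n-f_{n-1}\|^2+\|f_n-f^*\|^2-\|f_{n-1}-f^*\|^2 .$$

With $S=\sum_n\|f_n-f_{n-1}\|^2$, summation over $n$ gives

$$\int\sum_n\theta_n\sigma_n\cdot(t_n-t^*)\,d\pi+\sum_n\theta_n\big(\Omega(f_n)-\Omega(f^*)\big)+\frac\gamma2S\le\frac\gamma2R^2=N\mu .$$

By (9) and (10), the integrand is at least

$$(m+\Theta)(c^+-|t^*|)-m(c-|t^*|)-3\Theta\mu+\frac{\mu\Theta^2}{4(m+\Theta)}\frac{|t^*|}{c^+}-\frac{51T}{m}\frac{|t^*|}{c}.$$

By convexity, $\sum_n\theta_n\Omega(f_n)\ge(m+\Theta)\Omega(\bar f^+)-m\Omega(\bar f)$. Since $\Theta\le N$ and $\pi$ has mass at most one, we obtain

$$(m+\Theta)\mathcal E^++\frac{\mu\Theta^2}{4(m+\Theta)}\mathcal G^++\frac{N\mu}{R^2}S\le m\mathcal E+\frac{51T}{m}\mathcal G+4N\mu. \tag{16}$$

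*Induction over the stages.* If some computed function satisfies $J[\bar f^+]\le J[f^*]$, so does the output, and the error bound holds. We may therefore assume that $\mathcal E^+\ge0$ after every stage. We show that each stage starts with

$$\mathcal E\le100\mu,\qquad\mathcal G\le100. \tag{17}$$

In the first stage $\mu=7\kappa R/32$. The initial choice of $c$ gives $\mathcal E\le J[h]-J[f^*]+\kappa R\le2\kappa R$ and $|t^*|\le c$. So (17) holds.

If (17) holds, then (4) shows that the right-hand side of (16) is at most $6N\mu$. The three terms on the left are nonnegative, so $S\le6R^2$. By (15), at most $24R^2/r^2<N/2$ steps have $\theta_n<1$. Therefore $\Theta\ge N/2\ge m$, and the scheme does not stop early. The other two terms in (16) give

$$\mathcal E^+\le12\mu,\qquad \mathcal G^+\le\frac{24N(m+\Theta)}{\Theta^2}\le96 .$$

Doubling $N$ multiplies $\mu$ by $2^{-5/2}$, and $12\cdot2^{5/2}<100$. Hence (17) holds for the next stage.

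The last stage has $N>k/4$, so

$$J[\hat f]-J[f^*]\le12\mu=84\cdot2^{20}\kappa RN^{-5/2}\le2^{32}\kappa Rk^{-5/2}.$$

*The search for $\gamma_n$.* This part does not use (17). Every executed stage starts with $c\ge\mu$. This is true of the first stage, and the scheme continues only if $\Theta\ge N/2$, in which case $c^+\ge\mu/2$. Hence $a=3\omega T\le N$.

At an active point, $\sigma_n(t)=2\alpha_n-u_{n-1}+\omega t$. By (13), both $|\sigma_n(t_{n-1})|$ and $|\sigma_n(t_n)|$ are at most $3+2N$, and the same is true at inactive points. Equation (5) can thus be written as

$$(2\lambda+\gamma_n)f_n=\gamma_nf_{n-1}-e_n,\qquad\|e_n\|\le3N\kappa .$$

The assumption $J[h]\le J[0]$ gives $\lambda\|h\|\le\kappa$. By induction, $2\lambda\|f_n\|\le3N\kappa$ for all $n$. The vector $A^*v$ in (7) therefore has norm at most $6N\kappa$.

If $j\ge1$, the step for the parameter $2^{j-1}\gamma$ is longer than $r$, so $2^{j-1}\gamma r\le6N\kappa$. Since $\gamma r=49\cdot2^{21}\kappa/N^2$, we get $j\le3\log_2N$. The step length is monotone in $j$, so bisection finds $j$ in $O(\log\log N)$ trials. ■

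**Proof [of Theorem 2]** Normalize $L=1$. Every $f^*$ with $\|f^*\|\le R$ satisfies $J[0]-J[f^*]\le I[0]-I[f^*]\le\kappa R$. Apply Proposition 8 with $h=0$. ■

**Proof [of Corollary 3]** Normalize $L=1$, and put

$$\Delta_i=4^{-i}\kappa^2/\lambda,\qquad R_i=2^{-i}\kappa/\lambda,\qquad k_i=\lceil2^{2(i+34)/5}\rceil .$$

Let $h_0=0$, and let $h_{i+1}$ be the output of $\mathcal S(h_i,R_i,k_i)$. By construction, $J[h_i]\le J[0]$.

We claim that $J[h_i]-J[f^\lambda]\le\Delta_i$. For $i=0$, this follows from $J[0]-J[f]\le\kappa\|f\|-\lambda\|f\|^2$. If the claim holds for $i$, then (1) gives $\|h_i-f^\lambda\|\le R_i$, and $\Delta_i\le\kappa R_i$. Proposition 8 then yields

$$J[h_{i+1}]-J[f^\lambda]\le2^{32}\kappa R_ik_i^{-5/2}\le\Delta_{i+1}.$$

Return $h_p$, where $p\ge0$ is the largest integer with $\sum_{i<p}k_i\le k$. Then $k<\sum_{i\le p}k_i\le C2^{2p/5}$, so $4^{-p}\le C^5k^{-5}$. This proves the first bound, and (1) gives the second. ■

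For the lower bound we use the following form of Lyapunov's convexity theorem (Dvoretzky et al., 1951). Given finitely many integrable functions on a nonatomic finite measure space $Z$, and nonnegative numbers $p_1,\dots,p_q$ with sum one, there is a measurable partition $Z=B_1\cup\dots\cup B_q$ such that $\int_{B_j}\varphi=p_j\int_Z\varphi$ for every $j$ and each of the given functions $\varphi$.

**Proof [of Theorem 4]** Put $n=2k$ and $M=8n$, and define $p$ by $np(1+M^{-2})=4/5$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $e_{n+1}=0$.

*The kernel.* We shall partition $Z_0=(1/5,1]$ into sets $B_j,D_j^+,D_j^-$, $1\le j\le n$. The set $B_j$ will have measure $p$, and each $D_j^\pm$ will have measure $p/(2M^2)$. Define $\xi:[0,1]\to\mathbb R^n$ by

$$\xi=0\ \text{ on }[0,1/5],\qquad \xi=e_j-e_{j+1}\ \text{ on }B_j,\qquad \xi=\pm M(e_j+e_{j+1})\ \text{ on }D_j^\pm .$$

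The sets $B_j$ form a chain, and the small sets $D^\pm_j$ cancel the correlations between its consecutive coordinates. Direct computation gives

$$\int\xi_l\,dx=0\quad(l\ge2),\qquad\int\xi_j\xi_l\,dx=0\quad(j\ne l). \tag{18}$$

Let

$$K(x,x')=\frac12+\frac{\langle\xi(x),\xi(x')\rangle}{4M^2}.$$

Then $K(x,x)\le1$. The functions $1,\xi_1,\dots,\xi_n$ are linearly independent, so

$$\Big\|a_0+\sum_{j=1}^na_j\xi_j\Big\|^2=2a_0^2+4M^2\sum_{j=1}^na_j^2 .$$

Write $\mathcal H_i=\operatorname{span}\{1,\xi_1,\dots,\xi_i\}$. This space and its norm depend only on the sets with index at most $i$.

*The partition and the answers.* Since $y$ is a function of $x$, we regard all submitted functions as functions of $x$. Suppose that the scheme has submitted its problems for round $i$. Let $\mathcal F_i$ consist of the constant $1$ and all functions $w,v$ submitted so far. By Lyapunov's theorem, split

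$$Z_{i-1}=B_i\cup D_i^+\cup D_i^-\cup Z_i$$

with the prescribed measures, so that each function of $\mathcal F_i$ has the same mean on each part as on $Z_{i-1}$. Answer round $i$ by minimizing the functional in (2) over $\mathcal H_i$. After round $k$, complete the partition in the same way with $\mathcal F_i=\mathcal F_k$, taking $Z_n$ empty.

We check that these answers are correct for the completed kernel. By construction, a function $\varphi\in\mathcal F_i$ has one and the same mean on all the sets $B_j,D_j^\pm$ with $j\ge i$. If $l>i$, then $\xi_l$ vanishes outside these sets. Every $f\in\mathcal H_i$ is constant on each of them. Thus $\int\varphi f\xi_l\,dx$ is a multiple of $\int f\xi_l\,dx$, which is zero by (18). For a problem $(w,v)$ of round $i$, it follows that

$$\langle A^*v,\xi_l\rangle=0,\qquad\langle A^*wAf,\xi_l\rangle=0\qquad(f\in\mathcal H_i,\ l>i).$$

So $A^*v\in\mathcal H_i$, and $A^*wA$ maps $\mathcal H_i$ into itself. Hence $g^\zeta\in\mathcal H_i$ for every $\zeta>0$, and it equals the answer given. In particular, $\hat f\in\mathcal H_k$.

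*The value of the output.* Let $a_0$ be the constant coefficient of $\hat f$. Then $\hat f=a_0$ on $[0,1/5]$, and also on $Z_k$, which has measure $2/5$. Therefore

$$I[\hat f]\ge\tfrac15(1+a_0)_++\tfrac25(1-a_0)_+\ge\tfrac25+\tfrac15(1-a_0)_+ .$$

Since $\|\hat f\|^2\ge2a_0^2\ge2-4(1-a_0)_+$, we obtain

$$J[\hat f]\ge\tfrac25+2\lambda\qquad\text{for }0\le\lambda\le\tfrac1{20}. \tag{19}$$

*The comparison function.* For $0<s\le1$, let

$$f_s=1-s+s\sum_{j=1}^n(n+1-j)\xi_j .$$

Its loss is $2-s$ on $[0,1/5]$ and zero on every $B_j$ and $D_j^+$. On $D_j^-$ the loss is at most $s(1+(2n-1)M)\le2nMs$. The sets $D_j^-$ have total measure at most $2/(5M^2)$, so they contribute at most $s/10$. Thus

$$I[f_s]\le\frac25-\frac s{10},\qquad\|f_s\|^2\le2+4M^2n^3s^2=2+2^{13}k^5s^2. \tag{20}$$

For $R\ge2$, choose $s=\min\{1,2^{-7}Rk^{-5/2}\}$. Then $\|f_s\|\le R$, and (19) with $\lambda=0$ gives $I[\hat f]-I[f_s]\ge s/10$.

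For $0<\lambda\le1/20$, choose $s=\min\{1,(20\cdot2^{13}\lambda k^5)^{-1}\}$. Then (19) and (20) give $J[\hat f]-J[f_s]\ge s/20$. ■

Suppose that $w$ and $v$ depend on an example only through its label and its earlier fitted values. In round $i$ they are then constant on $Z_{i-1}$, so every partition works. One can take $2M^2$ examples for each $B_j$, one for each $D_j^\pm$, and $k(M^2+1)$ negative examples. This is the training set mentioned in Section 5.2.

**Proof [of Theorem 5]** We use Theorem 1 of Sridharan et al. (2008). Under the assumptions of Section 2, it states that with probability at least $1-\eta$, every $f\in\mathcal H$ satisfies

$$J[f]-\min J\le2\big(J_{\mathbf z}[f]-\min J_{\mathbf z}\big)+C\,\frac{L^2\kappa^2\log(2/\eta)}{\lambda\ell}.$$

Since $k^5\ge\ell$, Corollary 3 bounds the first term on the right by $CL^2\kappa^2/(\lambda\ell)$ when $f=\hat f_{\mathbf z}^\lambda$. The risk bound follows from $I\le J$. Consistency follows because $\min J\to\inf_{\mathcal H}I$ as $\lambda\to0$. ■

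**Proof [of Corollary 6]** Use the linear kernel and the hinge loss, so that $L=\kappa=1$. The function $\langle a,x\rangle/\tau$ has risk zero and norm $1/\tau$. Apply Theorem 5 with $\lambda=\epsilon\tau^2/2$, $\eta=0.01$, and $\ell$ a sufficiently large constant multiple of $(\tau\epsilon)^{-2}$. The hinge risk of the output is then at most $\epsilon$, and it bounds the classification error.

The scheme solves $O(\ell^{1/5}\log\log\ell)$ positive definite systems of size $d$. Each takes parallel time $O(\log^2(2d))$ with polynomially many processors (Csanky, 1976). The remaining work in a step consists of sums, scalar products and a fixed number of operations per example, since $s_n$ is a root of a quadratic equation. This takes parallel time $O(\log(d\ell))$. ■
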